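# The Mean Response Determines the White-Noise Limit of a Linear Loop with Wide-Band Gaussian Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study causal linear time-invariant (LTI) systems in feedback with multiplicative Gaussian gains of correlation time $\epsilon$. The gains are white noise passed through a causal filter with an exponentially decaying impulse response. The plant is any locally square-integrable matrix kernel, and it may vary arbitrarily with $\epsilon$. We prove that, on each finite horizon, the random closed-loop impulse response converges in mean square as $\epsilon\to0$ if and only if its mean converges in $L^2$. The limit is then the Itô loop whose forward block is the limiting mean. If the mean converges in $H^2$, the stability threshold also passes to the limit. For small $\epsilon$, the loop is mean-square stable when the limiting loop gain operator has spectral radius below one, and is not when the radius exceeds one. In the first case the convergence is uniform in time. As a consequence, every $H^2$ plant obeys a Wong–Zakai theorem after correction by a deterministic LTI feedback of short memory. A constant correction suffices when the transfer function is $O(|s|^{-1/2})$ in the right half-plane, but for some $H^2$ plants no constant correction works.

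## I. INTRODUCTION

A white multiplicative gain is an idealization of a parameter that fluctuates quickly. A stability test for white gains is useful to the extent that it predicts what happens when the bandwidth is large but finite. This paper determines when it does, for linear systems described only by an impulse response.

```
 dw ─►(+)─►[  M  ]──┬─► y        dw ─►(+)─►[  H  ]──┬─► y
       ▲            │                  ▲            │
       └─[ D(ξ)dt ]◄┘                  └─[ D(dγ) ]◄─┘

     (a) Wide-band loop                 (b) Itô loop
```
*Fig. 1. The two interconnections compared in this paper. The block $H$ that matches (a) is the mean closed-loop response of (a).*

The setting is shown in Figure 1(a). A plant with impulse response $M$ is in feedback with a diagonal matrix $\mathcal D(\xi)$ of stationary Gaussian gains with correlation time $\epsilon$. It is also driven by a Wiener process $w$, so that
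$$
y(t)=\int_0^t M(t-s)\big[dw(s)+\mathcal D(\xi(s))\,y(s)\,ds\big].\tag{1}
$$
The product in (1) is an ordinary one and needs no stochastic interpretation. As $\epsilon\to0$, the gains approach the derivative of a Wiener process $\gamma$. The candidate limits are the Itô loops of Figure 1(b),
$$
y(t)=\int_0^t H(t-s)\big[dw(s)+\mathcal D(d\gamma(s))\,y(s)\big].\tag{2}
$$

Filo and Bamieh [1], extending their discrete-time theory [2], characterized the Mean-Square Stability (MSS) of (2) by the spectral radius of a loop gain operator. For Lipschitz $M$, they also converted the Stratonovich loop into an Itô loop with a modified forward block. The two interpretations give different stability conditions. This raises three questions. When does (1) have a white-noise limit? Which forward block does the limit have? Does its stability test apply to (1)?

For state space models, much is known. Wong and Zakai [3] identified the Stratonovich limit. Blankenship and Papanicolaou [4] transferred stability from the limiting diffusion to the wide-band system, and time-uniform approximation is studied in [5]. A loop delay comparable to $\epsilon$ changes the limit [6].

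For Volterra equations, the results known to us concern finite horizons and kernels with additional structure. Xu and Zhang [7] cover kernels such as that of fractional Brownian motion with Hurst index above $1/2$. Lee, Jang and Park [8] assume that the derivative of the kernel has bounded variation. For the singular kernel $t^{h-1/2}$, Bayer et al. [9] subtract a diverging counterterm using regularity structures, following Hairer and Pardoux [10]. That method relies on a power gain $\epsilon^h$ at small scales, which a general $L^2$ kernel does not provide. These works allow nonlinear coefficients, while we consider only linear loops.

We answer the three questions for locally square-integrable plants that may depend on $\epsilon$, with gains generated by a causal, exponentially decaying filter. The answers involve one deterministic object, the mean of the closed-loop impulse response of (1). A mean-square limit exists on a finite horizon exactly when this mean converges, and the limit of the mean is the forward block in (2). When the mean converges in $H^2$, the spectral radius test decides MSS of (1) for small $\epsilon$, unless the radius equals one. We then construct, for every $H^2$ plant, a deterministic correction that makes the mean converge.

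Our proofs use Wiener chaos expansions, as Gu and Tsai [11] did for the stochastic heat equation. The main new step is a closed inequality that bounds the chaos coefficients in terms of the mean alone. Each coefficient is the expectation of a product of closed-loop responses over adjacent time intervals. We split such products with the Gaussian Brascamp–Lieb inequality in the form of Chen, Dafnis and Paouris [12]; see [13] for an earlier use of Gaussian decoupling. The corrections are built from the classical Dyson equation of random media [14].

Sections II and III fix the notation and the problem. Section IV states the results, and Section V applies them to two classes of plants. Sections VI–VIII contain the proofs, with three technical facts deferred to the Appendix. Section IX concludes.

## II. PRELIMINARIES AND NOTATION

### Notation Summary

**1) Matrices.** The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, $A^*$ the transpose, and $A\circ B$ the Hadamard product. The diagonal matrix with diagonal $x$ is $\mathcal D(x)$.

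**2) Kernels.** A kernel is a real $n\times n$ matrix function, possibly random, that vanishes for $t<0$. We write $*$ for convolution, $\hat M$ for the Laplace transform, and $\tau_aF(t):=F(t-a)$. In a convolution, a constant matrix is identified with a point mass at $0$.

**3) Norms.** For $0<T\le\infty$, set $\|F\|_T^2:=\int_0^T\mathbb E|F(t)|^2dt$. The subscript $T$ is dropped when $T=\infty$. Thus $\|H\|$ is the $H^2$ norm of a deterministic kernel.

**4) Modulus of Continuity.** For a deterministic kernel, define
$$
\omega_{\epsilon,T}(H)^2:=\int_0^\infty \epsilon^{-1}e^{-a/\epsilon}\,\|H-\tau_aH\|_T^2\,da.\tag{3}
$$
This seminorm is nondecreasing in $T$ and is at most $2\|H\|_T$. If $\|H\|_T<\infty$, it tends to zero with $\epsilon$. Since $\tau_aH$ vanishes on $[0,a)$, and by Plancherel's theorem,
$$
\int_0^Te^{-t/\epsilon}|H(t)|^2dt\le\omega_{\epsilon,T}(H)^2,\qquad
\omega_\epsilon(H)^2=\frac1\pi\int_{\mathbb R}\frac{\epsilon^2\nu^2}{1+\epsilon^2\nu^2}|\hat H(i\nu)|^2d\nu .\tag{4}
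$$
So $\omega_\epsilon(H)$ measures the part of the $H^2$ norm that lies above the noise bandwidth.

**5) Wiener Process.** The process $\beta$ is a standard two-sided Wiener process in $\mathbb R^n$. The operator $\mathbb E_t$ is conditional expectation given its increments up to time $t$, and "adapted" refers to this filtration.

## III. PROBLEM FORMULATION

### A. The Wide-Band Interconnection

The following assumptions hold throughout.

- **Assumption 1.** The plant $M$ is deterministic, and $\|M\|_T<\infty$ for every finite $T$.
- **Assumption 2.** The gains are $\xi(t)=\int_{-\infty}^t\epsilon^{-1}\phi\big((t-u)/\epsilon\big)\,d\beta(u)$, where $\phi$ is a fixed deterministic kernel with $|\phi(t)|\le e^{-t}$.
- **Assumption 3.** The Wiener process $w$ is independent of $\beta$, and $\mathbb E[dw\,dw^*]=\mathbf W(t)dt$ with $\mathbf W$ bounded.

Any filter with $|\phi(t)|\le\kappa e^{-\alpha t}$, $\alpha>0$, reduces to Assumption 2 by rescaling $\epsilon$ and moving a constant factor into the plant. The case $n=1$, $\phi(t)=e^{-t}$ is called the *scalar Ornstein–Uhlenbeck (OU) gain*. Put $\Phi:=\int_0^\infty\phi$, $\gamma:=\Phi\beta$ and $\mathbf\Gamma:=\Phi\Phi^*$. Then $|\Phi|\le1$, and
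$$
R(t):=\mathbb E[\xi(t)\xi(0)^*]\quad\text{satisfies}\quad |R(t)|\le(2\epsilon)^{-1}e^{-|t|/\epsilon}.\tag{5}
$$

For almost every path of $\xi$, (1) is a Volterra equation with a locally Hilbert–Schmidt kernel. Its solution is $y(t)=\int_0^tG(t,s)\,dw(s)$, where
$$
G(t,s)=\sum_{k\ge0}\ \int\limits_{s<r_1<\dots<r_k<t}M(t-r_k)\mathcal D(\xi(r_k))M(r_k-r_{k-1})\cdots\mathcal D(\xi(r_1))M(r_1-s)\,dr .\tag{6}
$$
Write $G(t):=G(t,0)$. Appendix A shows that the series converges for almost every value of $t-s$, and that $\|G\|_T<\infty$ for finite $T$.

**Definition 1.** The *mean response* of (1) is the kernel $\mathbb EG$. The loop is *MSS* if $\sup_t\mathbb E|y(t)|^2<\infty$ for every $w$ satisfying Assumption 3.

By stationarity, $\mathbb E|y(t)|^2\le\sup|\mathbf W|\,\|G\|_t^2$, and $\mathbb E|y(t)|^2=\|G\|_t^2$ when $\mathbf W=I$. Hence MSS is equivalent to $\|G\|<\infty$.

### B. The Itô Interconnection

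For a locally square-integrable deterministic $H$ and an adapted kernel $F$, define
$$
(\mathcal I_HF)(t):=\int_0^tH(t-u)\,\mathcal D(d\gamma(u))\,F(u).\tag{7}
$$
The Itô isometry gives $\|\mathcal I_HF\|_T\le\|H\|_T\|F\|_T$. For finite $T$, we have $\|e^{-\lambda t}H\|_T<1$ when $\lambda$ is large, so $1-\mathcal I_H$ has a bounded inverse on adapted kernels over $[0,T]$. The closed-loop response of (2) is $G^H:=(1-\mathcal I_H)^{-1}H$. If $y$ solves (1) and $y^H$ solves (2), joint stationarity gives
$$
\sup_{t<T}\mathbb E|y(t)-y^H(t)|^2\le\sup|\mathbf W|\;\|G-G^H\|_T^2,\qquad T\le\infty.\tag{8}
$$
It therefore suffices to compare $G$ with $G^H$.

## IV. MAIN RESULTS

### A. Conversion from Wide-Band to Itô Block Diagrams

The first theorem says that a wide-band loop almost satisfies the Itô equation built on its own mean response.

**Theorem 1.** *For each $b>0$ there is a constant $C_b$, depending only on $b$, with the following property. Let Assumptions 1 and 2 hold and let $T<\infty$. If $H:=\mathbb EG$ satisfies $\|H\|_T\le b$ and $\omega:=\omega_{\epsilon,T}(H)\le1/26$, then*
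$$
\|G-H-\mathcal I_HG\|_T\le C_b\,\omega\,\big(1+\|G\|_T\big).\tag{9}
$$

The proof is in Section VI. No norm of $M$ appears in (9), and the constant does not depend on the horizon.

Now let $M_\epsilon$ be an arbitrary family of plants, with closed-loop responses $G_\epsilon$ and mean responses $H_\epsilon$. Given a kernel $H$, put
$$
\eta_{\epsilon,T}:=\|H_\epsilon-H\|_T+\omega_{\epsilon,T}(H).
$$
Below, $C$ denotes positive constants that do not depend on $\epsilon$.

**Theorem 2.** *Let Assumptions 1 and 2 hold for each $\epsilon$, and let $T<\infty$. As $\epsilon\to0$, $G_\epsilon$ converges in $\|\cdot\|_T$ if and only if $H_\epsilon$ does. If $H_\epsilon\to H$, then $\|G_\epsilon-G^H\|_T\le C\eta_{\epsilon,T}$ for all small $\epsilon$.*

### B. Stability Conditions for Wide-Band Gains

The loop gain operator of [1] for the forward block $H$ is
$$
\mathbb L_H(X):=\mathbf\Gamma\circ\int_0^\infty H(t)XH(t)^*dt.\tag{10}
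$$

**Theorem 3.** *Let Assumptions 1 and 2 hold for each $\epsilon$. Suppose that $\|H\|<\infty$ and $\|H_\epsilon-H\|\to0$, and let $\rho$ be the spectral radius of $\mathbb L_H$.*

1. *If $\rho<1$, then for all small $\epsilon$ the loop is MSS and $\|G_\epsilon-G^H\|\le C\eta_\epsilon$.*
2. *If $\rho\ge1$, then $\|G_\epsilon\|\to\infty$. If $\rho>1$, then for all small $\epsilon$ the loop is not MSS.*
3. *For the scalar OU gain and any $H\ne0$ with $\rho<1$, the rate is exact: $\|G_\epsilon-G^H\|\ge\eta_\epsilon/C$ for all small $\epsilon$.*

By (8), the outputs in part 1 converge uniformly on $[0,\infty)$. Theorems 2 and 3 are proved in Section VII.

### C. Correction Blocks

It remains to control the mean response. Given a finite matrix-valued measure $\mu$ on $[0,\infty)$, consider the corrected loop
$$
y(t)=\int_0^tM(t-s)\big[dw(s)+\mathcal D(\xi(s))y(s)\,ds-(\mu*y)(s)\,ds\big].\tag{11}
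$$
This is (1) with the plant $M_\mu$ that solves $M_\mu=M-M*\mu*M_\mu$.

**Theorem 4.** *Let Assumption 2 hold.*

1. *If $\|M\|<\infty$, then for all small $\epsilon$ there is a deterministic kernel $\mu_\epsilon$ for which the mean response of (11) is exactly $M$. It satisfies $\int_0^\infty e^{t/2\epsilon}|\mu_\epsilon(t)|dt\le16\,\epsilon^{-1/2}\omega_\epsilon(M)$.*
2. *If also $\sup_{\operatorname{Re}s>0}|s|^{1/2}|\hat M(s)|<\infty$, then for all small $\epsilon$ there is a constant matrix*
$$
c_\epsilon=\int_0^\infty R(t)\circ M(t)\,dt+O\big(\epsilon^{-1/2}\omega_\epsilon(M)^3\big)
$$
*such that the mean response with $\mu=c_\epsilon$ satisfies $\|H_\epsilon-M\|\le C\omega_\epsilon(M)$.*
3. *For the scalar OU gain, there is a square-integrable $M$ supported in $[0,2]$ such that no family of constant corrections makes the response of (11) converge to $G^M$ on $[0,3]$.*

In parts 1 and 2, Theorems 2 and 3 apply with $H=M$ and $\eta_\epsilon=O(\omega_\epsilon(M))$.

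**Remark IV.1.** On a finite horizon, a locally square-integrable plant can be truncated. Theorems 2 and 4 thus identify all mean-square limits of wide-band loops on $[0,T]$: they are exactly the Itô loops with a square-integrable forward block.

No correction is needed when $M$ has a value at $0^+$. We also allow a loop delay of the order of the correlation time.

**Theorem 5.** *Let Assumptions 1 and 2 hold, and suppose that $t^{-1}\int_0^t|M-M_0|^2\to0$ as $t\downarrow0$ for some matrix $M_0$. Fix $\theta\ge0$ and take $M_\epsilon:=\tau_{\theta\epsilon}M$. Define the $\epsilon$-independent matrix $K$ and the kernel $H$ by*
$$
K:=M_0\circ\int_{\theta\epsilon}^\infty R(t)\,dt,\qquad H=M+M*KH .
$$
*Then $\|H_\epsilon-H\|_T\to0$ for every finite $T$. If $H\in L^1\cap L^2[0,\infty)$, this also holds for $T=\infty$.*

Theorems 4 and 5 are proved in Section VIII.

**Remark IV.2.** If $\theta=0$ and $\phi$ is a scalar function times a fixed matrix, then $K=\frac12M_0\circ\mathbf\Gamma$. This is the Stratonovich block of [1], obtained without the Lipschitz assumption. For the scalar OU gain, $K=\frac12e^{-\theta}M_0$, in agreement with the finite-dimensional result of [6].

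## V. APPLICATION TO STATE SPACE & FRACTIONAL MODELS

Let $M(t)=C_0e^{At}B_0$. Theorem 5 applies with $M_0=C_0B_0$ and gives $H(t)=C_0e^{(A+B_0KC_0)t}B_0$. If $A+B_0KC_0$ is Hurwitz and $\rho(\mathbb L_H)\neq1$, Theorem 3 decides MSS for all small $\epsilon$.

Next, let $M\ne0$ be scalar, nonnegative, nonincreasing and square-integrable, with the scalar OU gain. Writing $M$ as a mixture of the indicators $1_{[0,x]}$ gives
$$
|\hat M(s)|\le\int_0^{2/|s|}M\le(2/|s|)^{1/2}\|M\|,\qquad \operatorname{Re}s>0.
$$
So Theorem 4(2) applies. For small $\epsilon$, the corrected loop is MSS if $\|M\|<1$ and is not MSS if $\|M\|>1$.

Monotonicity also gives $\|M-\tau_aM\|^2\le2\int_0^aM^2$. With (4) and Theorem 3, the error in the stable case has the exact order $\big(\int_0^\infty e^{-t/\epsilon}M^2dt\big)^{1/2}$. When $M(t)$ behaves like $t^{h-1/2}$ at zero, with $0<h<1/2$, the error has order $\epsilon^h$ and $c_\epsilon$ has order $\epsilon^{h-1/2}$.

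## VI. WIDE-BAND TO ITÔ CONVERSION TECHNIQUE

This section proves Theorem 1. Replace $M,\xi,\beta,T$ by $\sqrt\epsilon M(\epsilon\,\cdot)$, $\sqrt\epsilon\,\xi(\epsilon\,\cdot)$, $\beta(\epsilon\,\cdot)/\sqrt\epsilon$ and $T/\epsilon$. Then $G$, $H$ and $\mathcal I_HG$ transform like $M$, and every quantity in (9) is unchanged. We may therefore take $\epsilon=1$.

### A. Seminorms and a Product Inequality

For a bounded interval $I$, Appendix A defines an algebra $\mathcal A(I)$ of analytic functionals of $\xi|_I$. The entries of $G(t,s)$ lie in $\mathcal A([s,t])$ for almost every $t-s$. For $F\in\mathcal A(I)$, let $f_k:=\mathbb E\nabla^kF(\xi)$ be the mean of its $k$th derivative, a symmetric $L^2$ kernel supported in $I^k$. For a bounded operator $Q\ge0$ on $L^2(\mathbb R;\mathbb R^n)$, set
$$
[F]_Q^2:=\sum_{k\ge0}\frac1{k!}\langle f_k,Q^{\otimes k}f_k\rangle .\tag{12}
$$

A square-integrable function $X$ of $\beta$ is a sum of iterated Itô integrals, with kernels $x_k$ on $\{u_1<\dots<u_k\}$. For a bounded function $\Theta\ge0$, set
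$$
\langle X\rangle_\Theta^2:=\sum_{k\ge0}\int_{u_1<\dots<u_k}|x_k|^2\,\Theta(u_1)\cdots\Theta(u_k)\,du .
$$
For matrices, the squares of both seminorms are summed over the entries. Functions are identified with multiplication operators.

Let $(\mathcal Sa)(u):=\int\phi(r-u)^*a(r)dr$, so that $\mathcal R:=\mathcal S^*\mathcal S$ is the covariance operator of $\xi$. Stroock's formula [15] says that $x_k$ is the mean of the $k$th Malliavin derivative of $X$. For $X=F(\xi)$, this mean is $\mathcal S^{\otimes k}f_k$. Together with the definitions, this yields, for adapted $V_j$,
$$
\begin{gathered}
\langle F(\xi)\rangle_\Theta=[F]_{\mathcal S^*\Theta\mathcal S},\qquad
\langle\mathbb E_rX\rangle_\Theta=\langle X\rangle_{\Theta1_{(-\infty,r]}},\\
\Big\langle\sum_j\int V_j\,d\beta_j\Big\rangle_\Theta^2=\sum_j\int\Theta(u)\langle V_j(u)\rangle_\Theta^2\,du .
\end{gathered}\tag{13}
$$

The following inequality is proved in Appendix B.

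**Lemma 1.** *Let $I_1,\dots,I_m$ be bounded intervals with disjoint interiors, and let $Q,Q_1,\dots,Q_m\ge0$ be bounded operators. Suppose that for all $a_i\in L^2(I_i;\mathbb R^n)$, with $a:=\sum_ia_i$,*
$$
\langle a,Qa\rangle+\Big|\sum_{i\ne j}\langle a_i,\mathcal Ra_j\rangle\Big|\le\sum_i\langle a_i,Q_ia_i\rangle .\tag{14}
$$
*Then $[F_1\cdots F_m]_Q\le\prod_i[F_i]_{Q_i}$ for all $F_i\in\mathcal A(I_i)$.*

Define $q_I(x):=54\,e^{-\operatorname{dist}(x,\partial I)}$ on $I$, and zero elsewhere. By (5) and the inequality $2|a(x)||a(x')|\le|a(x)|^2+|a(x')|^2$,
$$
\Big|\sum_{i\ne j}\langle a_i,\mathcal Ra_j\rangle\Big|\le\sum_i\int_{I_i}|a(x)|^2\int_{\mathbb R\setminus I_i}\tfrac12e^{-|x-x'|}dx'\,dx\le\sum_i\langle a_i,q_{I_i}a_i\rangle .
$$
Since $[F]_0=|\mathbb EF(\xi)|$, Lemma 1 with $Q=0$ gives
$$
\Big|\mathbb E\prod_iF_i(\xi)\Big|\le\prod_i[F_i]_{q_{I_i}}.\tag{15}
$$

### B. Control of Fluctuations by the Mean

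Define
$$
Y(v):=[G(v)]^2_{q_{[0,v]}},\qquad Z(v):=[G(v)-H(v)]^2_{q_{[0,v]}}=Y(v)-|H(v)|^2 .
$$
Both functions are locally integrable by Appendix A.

**Proposition 1.** *Under the hypotheses of Theorem 1,*
$$
\int_0^Te^{-v}Y(v)\,dv\le2\omega^2,\qquad\int_0^TY\le2b^2,\qquad\int_0^TZ\le648\,b^2\omega^2.\tag{16}
$$

*Proof.* Differentiate (6) term by term. The $k$th derivative of $G_{il}(v)$, at times $0<r_1<\dots<r_k<v$ and in channels $j_1,\dots,j_k$, is
$$
G_{ij_k}(v,r_k)\,G_{j_kj_{k-1}}(r_k,r_{k-1})\cdots G_{j_1l}(r_1,0).
$$
Its factors are functionals of $\xi$ on adjacent intervals. Apply (15), square, sum over the indices and use stationarity. With $r_0=0$ and $r_{k+1}=v$, we obtain
$$
Z(v)\le\sum_{k\ge1}\int_{0<r_1<\dots<r_k<v}\ \prod_{j=1}^kq_{[0,v]}(r_j)\prod_{j=0}^kY(r_{j+1}-r_j)\,dr .
$$

If $r_j\le v/2$, then $q_{[0,v]}(r_j)\le54e^{-(r_j-r_{j-1})}$. Otherwise $q_{[0,v]}(r_j)\le54e^{-(r_{j+1}-r_j)}$. In this way, $k$ of the $k+1$ gaps each receive one exponential weight. With $U(v):=54e^{-v}Y(v)$, it follows that
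$$
Z\le\sum_{k\ge1}(k+1)\,U^{*k}*Y.\tag{17}
$$

Let $u(t):=\int_0^tU$ and $g(u):=\sum_{k\ge1}(k+1)u^k$. For $u\le1/6$, we have $g(u)\le3u\le1/2$. Multiply (17) by $54e^{-v}$, integrate, and use (4). For $t\le T$, this gives
$$
u(t)\le54\omega^2+u(t)\,g(u(t)).
$$
Thus $u(t)\le1/6$ implies $u(t)\le108\omega^2<1/6$. Since $u$ is continuous and $u(0)=0$, we conclude that $u(T)\le108\omega^2$. This is the first bound.

Integrating (17) now gives $\int_0^TZ\le3u(T)\int_0^TY\le\frac12\int_0^TY$. The other two bounds follow from $Y=|H|^2+Z$. ∎

### C. Control of the Recent Past

For $c\in\{1,3\}$, let $\Theta_{c,t}(u):=1+ce^{u-t}$ for $u\le t$, and zero for $u>t$.

**Proposition 2.** *Let $0<r<t$, $A\in\mathcal A([r,t])$ and $F\in\mathcal A([0,r])$. Then*
$$
\langle\mathbb E_r[AF]\rangle_{\Theta_{3,t}}\le[A]_{q_{[r,t]}}\langle F\rangle_{\Theta_{c,r}}\tag{18}
$$
*holds with $c=3$. If $t-r\ge2$, it holds with $c=1$.*

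*Proof.* Take $a\in L^2[r,t]$ and $a'\in L^2[0,r]$, and put $\alpha=\mathcal Sa$ and $\alpha'=\mathcal Sa'$. By causality, $\alpha'$ vanishes after $r$. By (13) and Lemma 1, it suffices to show that
$$
\int_{-\infty}^r\big(\Theta_{3,t}|\alpha+\alpha'|^2+2|\alpha||\alpha'|\big)du\le\int q_{[r,t]}|a|^2+\int\Theta_{c,r}|\alpha'|^2 .
$$

For $u\le r$, let $p(u):=\int_r^te^{u-x}dx\le1$. In both cases of the proposition, $\Theta_{c,r}-\Theta_{3,t}\ge p/2$. For $c=1$, this uses $3e^{-2}<1/2$. Since $\Theta_{3,t}\le4$, the integrand on the left is at most
$$
\Theta_{3,t}|\alpha'|^2+10|\alpha||\alpha'|+4|\alpha|^2\le\Theta_{c,r}|\alpha'|^2+(4+50/p)|\alpha|^2 .
$$
The Cauchy–Schwarz inequality gives $|\alpha(u)|^2\le p(u)\int_r^te^{u-x}|a(x)|^2dx$. So the last term integrates to at most $54\int_r^te^{r-x}|a(x)|^2dx\le\int q_{[r,t]}|a|^2$. ∎

### D. Proof of Theorem 1

Let $\phi^j$ be the $j$th column of $\phi$. For a matrix $A(t,r)$ with entries in $\mathcal A([r,t])$, define
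$$
V_A(t):=\sum_j\int_{-\infty}^t\mathbb E_u\Big[\int_0^tA(t,r)\,\mathcal D(\phi^j(r-u))\,G(r)\,dr\Big]d\beta_j(u).
$$
For $A=G$, the bracket is the Malliavin derivative $D^j_uG(t)$. The Clark–Ocone formula $X=\mathbb EX+\sum_j\int\mathbb E_u[D_u^jX]\,d\beta_j(u)$ [15] therefore gives $G=H+V_G$. Split
$$
V_G=P+\mathcal E,
$$
where $P$ corresponds to $A(t,r)=H(t-r)$ and $\mathcal E$ to $A(t,r)=G(t,r)-H(t-r)$.

*1) A bound on $V_A$.* Only $r\ge u$ contributes to the bracket, so $\mathbb E_u=\mathbb E_u\mathbb E_r$ there. Apply (18) to each entry and use Minkowski's inequality. The seminorm $\langle\cdot\rangle_{\Theta_{3,t}}$ of the stochastic integrand, with squares summed over $j$, is then at most
$$
\int_0^t|\phi(r-u)|\,[A(t,r)]_{q_{[r,t]}}\langle G(r)\rangle_{\Theta_{c,r}}dr .
$$
Since $\int|\phi|\le1$ and $\Theta_{3,t}\le4$, Young's inequality and (13) give
$$
\langle V_A(t)\rangle^2_{\Theta_{3,t}}\le4\int_0^t[A(t,r)]^2_{q_{[r,t]}}\langle G(r)\rangle^2_{\Theta_{c,r}}dr .\tag{19}
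$$
Here we may take $c=3$ everywhere, or $c=1$ wherever $t-r\ge2$.

*2) The term $\mathcal E$.* Let $N_c:=\int_0^T\langle G(t)\rangle^2_{\Theta_{c,t}}dt$, which is finite by Appendix A. By (16), $\int_0^{\min(2,T)}Y\le2e^2\omega^2\le1/16$. Hence (19) with $A=G$ gives
$$
N_3\le b^2+\tfrac14N_3+8b^2N_1 .
$$
Apply the inequality $x\le8b^2+x^2/(32b^2)$ to $x=\prod_j\Theta_{1,t}(u_j)$, and note that $\Theta_{1,t}^2\le\Theta_{3,t}$. This gives $N_1\le8b^2\|G\|_T^2+N_3/(32b^2)$. Therefore $N_3\le2b^2+128b^4\|G\|_T^2$.

Since $\Theta_{3,t}\ge1$ on $(-\infty,t]$, another use of (19) and (16) yields
$$
\|\mathcal E\|_T^2\le4N_3\int_0^TZ\le2592\,b^2\omega^2\big(2b^2+128b^4\|G\|_T^2\big).\tag{20}
$$

*3) The term $P$.* Let $h$ be a deterministic kernel. Let $(F_a)_{a>0}$ be random kernels such that $F_a(r)$ depends only on the increments of $\beta$ up to time $r-a$. Put
$$
J[h,F](t):=\sum_j\int\Big(\int_0^\infty h(t-u-a)\,\mathcal D(\phi^j(a))\,F_a(u+a)\,da\Big)d\beta_j(u).
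$$
The Itô isometry and Minkowski's inequality in $a$ give
$$
\|J[h,F]\|_T\le\|h\|_T\int_0^\infty e^{-a}\|F_a\|_T\,da.\tag{21}
$$

With $F_a(r):=\mathbb E_{r-a}G(r)$, we have $P=J[H,F]$ and $P-\tau_xP=J[H-\tau_xH,F]$. Since $G=H+P+\mathcal E$, it follows that for $x>0$,
$$
\|G-\tau_xG\|_T\le\|H-\tau_xH\|_T\,(1+\|G\|_T)+2\|\mathcal E\|_T .
$$
Let $F'_a:=\tau_aG$. Then $F_a(r)-F_a'(r)=\mathbb E_{r-a}[G(r)-G(r-a)]$. Hence (21), the last display and (3) give
$$
\|P-J[H,F']\|_T\le b\big(\omega(1+\|G\|_T)+2\|\mathcal E\|_T\big).
$$

Finally, since $\Phi=\int\phi$,
$$
J[H,F'](t)-\mathcal I_HG(t)=\sum_j\int_0^t\Big(\int_0^\infty(\tau_aH-H)(t-u)\,\mathcal D(\phi^j(a))\,da\Big)G(u)\,d\beta_j(u).
$$
By the argument used for (21), this has norm at most $\omega\|G\|_T$. The last two bounds and (20) prove (9). ∎

## VII. WHITE-NOISE LIMITS & MSS CONDITIONS

Suppose that $\|H\|_T<\infty$ and $\|H_\epsilon-H\|_T\to0$, where $T\le\infty$. Then $\omega_{\epsilon,T}(H_\epsilon)\le2\eta_{\epsilon,T}\to0$. For small $\epsilon$, Theorem 1 applies on every finite horizon $t\le T$, with $b=\|H\|_T+1$. Replacing $H_\epsilon$ by $H$ in (9) costs at most $\|H_\epsilon-H\|_T(1+\|G_\epsilon\|_t)$. So the residual $e_\epsilon:=G_\epsilon-H-\mathcal I_HG_\epsilon$ satisfies
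$$
\|e_\epsilon\|_t\le C\eta_{\epsilon,T}\big(1+\|G_\epsilon\|_t\big),\tag{22}
$$
with $C$ independent of $t$.

### A. Proof of Theorem 2

Expectation is a contraction for $\|\cdot\|_T$, so convergence of $G_\epsilon$ implies convergence of $H_\epsilon$. Conversely, suppose that $H_\epsilon\to H$. We have $G_\epsilon-G^H=(1-\mathcal I_H)^{-1}e_\epsilon$, so (22) gives
$$
\|G_\epsilon-G^H\|_t\le C\eta_{\epsilon,T}\big(1+\|G^H\|_t+\|G_\epsilon-G^H\|_t\big).\tag{23}
$$
All terms are finite. For small $\epsilon$, the last one can be absorbed into the left side. ∎

### B. Proof of Theorem 3

Let $\mathbb K(X):=\int_0^\infty H(\mathbf\Gamma\circ X)H^*dt$. The maps $\mathbb K$ and $\mathbb L_H$ are compositions of the same two maps in opposite orders, so both have spectral radius $\rho$. By Schur's product theorem, $\mathbb K$ preserves the order of Hermitian matrices. For adapted $F$ with $\|F\|<\infty$, put $X_F:=\int_0^\infty\mathbb E[FF^*]dt$. The Itô isometry gives $X_{\mathcal I_HF}=\mathbb K(X_F)$.

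*1) The case $\rho<1$.* Since $\|\mathcal I_H^kF\|^2=\operatorname{tr}\mathbb K^k(X_F)$, the series $\sum_k\mathcal I_H^k$ converges in operator norm on the infinite horizon. By causality, the constant in (23) and $\|G^H\|_t$ are bounded uniformly in $t$. Absorb the last term of (23) and let $t\to\infty$.

*2) The case $\rho\ge1$.* Iterated integrals of different orders are orthogonal, so $\|G^H\|^2=\sum_k\operatorname{tr}\mathbb K^k(X_H)$. Also $\mathbb K(I)\le X_H$, because $\mathbf\Gamma\circ I\le I$. If the sum were finite, then $\mathbb K^k(I)\to0$. Order preservation would then give $\mathbb K^k\to0$, contradicting $\rho\ge1$. Hence $\|G^H\|=\infty$. By Theorem 2, $\liminf\|G_\epsilon\|\ge\|G^H\|_T$ for every finite $T$, so $\|G_\epsilon\|\to\infty$.

*3) The case $\rho>1$.* Suppose that $\|G_\epsilon\|<\infty$ along a sequence $\epsilon\to0$. We first arrange that $1-\mathbb K$ is invertible.

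Multiplying the plants by $e^{-\lambda t}$ multiplies $G_\epsilon$, $H_\epsilon$ and $H$ by the same factor. For $\lambda>0$, it preserves both $\|H_\epsilon-H\|\to0$ and $\|G_\epsilon\|<\infty$. The resulting map $\mathbb K_\lambda$ is continuous at $\lambda=0$, analytic for $\lambda>0$, and tends to zero as $\lambda\to\infty$. The zeros of $\det(1-\mathbb K_\lambda)$ in $(0,\infty)$ are therefore isolated. Choose a small $\lambda>0$ that is not a zero and keeps the spectral radius above one, and drop it from the notation.

Letting $t\to\infty$ in (22) bounds $\|e_\epsilon\|$. Since $G_\epsilon-e_\epsilon=H+\mathcal I_HG_\epsilon$ and the stochastic integral has mean zero,
$$
\big|(1-\mathbb K)X_{G_\epsilon}-X_H\big|\le2\|G_\epsilon\|\|e_\epsilon\|+\|e_\epsilon\|^2\le C\eta_\epsilon\big(1+\operatorname{tr}X_{G_\epsilon}\big).
$$
As $1-\mathbb K$ is invertible and $\eta_\epsilon\to0$, the matrices $X_{G_\epsilon}$ remain bounded. This contradicts $\|G_\epsilon\|\to\infty$.

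*4) Exactness of the rate.* Let $k(t,r):=H(t-r)H(r)$. Let $\mathcal S_\epsilon$ act in the variable $r$ as the Fourier multiplier $(1-i\epsilon\nu)^{-1}$. The first chaos kernels of $G^H$ and $G_\epsilon$ are $k$ and $\mathcal S_\epsilon k_\epsilon$, where
$$
k_\epsilon(t,r):=\mathbb E[G_\epsilon(t,r)G_\epsilon(r,0)].
$$
In the rescaled time of Section VI, (15) bounds $|k_\epsilon(t,r)-H_\epsilon(t-r)H_\epsilon(r)|$ by $\sqrt{Z(t-r)Z(r)}$. The rescaling preserves the $L^2(dt\,dr)$ norm of these kernels. Thus (16) gives
$$
\|k_\epsilon-k\|_{L^2}\le C\eta_\epsilon^2+C\|H_\epsilon-H\|.
$$

With $m(x):=x^2/(1+x^2)$, Plancherel's theorem gives
$$
\|(\mathcal S_\epsilon-1)k\|_{L^2}^2=\frac1{4\pi^2}\iint|\hat H(i\nu)|^2|\hat H(i\nu')|^2\,m\big(\epsilon(\nu'-\nu)\big)\,d\nu\,d\nu'\ge\tfrac14\|H\|^2\omega_\epsilon(H)^2 .
$$
For the inequality, restrict to $\nu\nu'\le0$, where $m(\epsilon(\nu'-\nu))\ge m(\epsilon\nu')$. Then use (4) and the evenness of $|\hat H(i\nu)|$. Consequently,
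$$
\|G_\epsilon-G^H\|\ge\tfrac12\|H\|\,\omega_\epsilon(H)-C\|H_\epsilon-H\|-C\eta_\epsilon^2 .
$$
Also $\|G_\epsilon-G^H\|\ge\|H_\epsilon-H\|$. Together these give $\eta_\epsilon\le C\|G_\epsilon-G^H\|+C\eta_\epsilon^2$, which proves part 3. ∎

## VIII. MEAN RESPONSE & CORRECTION BLOCKS

For a general $\epsilon$, define
$$
\delta(M):=\|e^{-t/4\epsilon}M\|,\qquad\|\Sigma\|_*:=\int_0^\infty e^{t/2\epsilon}|\Sigma(t)|\,dt .
$$
The following quantitative form of Dyson's equation is proved in Appendix C.

**Lemma 2.** *If $\delta(M)\le1/4$, there is a kernel $\Sigma[M]$ such that the mean response of (1) solves*
$$
H=M+M*\Sigma[M]*H.\tag{24}
$$
*Its restriction to $[0,T]$ depends only on that of $M$. If also $\delta(M')\le1/4$, then*
$$
\|\Sigma[M]\|_*\le\frac{2\delta(M)}{\sqrt\epsilon},\quad
\|\Sigma[M]-R\circ M\|_*\le\frac{16\delta(M)^3}{\sqrt\epsilon},\quad
\|\Sigma[M]-\Sigma[M']\|_*\le\frac{6\delta(M-M')}{\sqrt\epsilon}.\tag{25}
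$$
*Moreover, $\|R\circ F\|_*\le\delta(F)/\sqrt\epsilon$ for every deterministic kernel $F$.*

### A. Proof of Theorem 4, Parts 1 and 2

Let $d:=\|e^{-t/8\epsilon}M\|$. By (4), $d\le\omega_{4\epsilon}(M)\le4\omega_\epsilon(M)$. Take $\epsilon$ so small that $d\le1/10$. Call $\mu$ *admissible* if its total variation $\|\mu\|_{TV}$ is at most $4d/\sqrt\epsilon$.

The Cauchy–Schwarz inequality gives $\|e^{-t/4\epsilon}M\|_{L^1}\le2\sqrt\epsilon\,d$. For admissible $\mu$, the same weighted norm of $M*\mu$ is at most $8d^2\le1/2$. The Neumann series for $M_\mu$ then yields
$$
\delta(M_\mu)\le2d,\qquad\|e^{-t/4\epsilon}M_\mu\|_{L^1}\le4\sqrt\epsilon\,d .
$$
From $M_\mu-M_{\mu'}=M_\mu*(\mu'-\mu)*M_{\mu'}$, we get $\delta(M_\mu-M_{\mu'})\le8\sqrt\epsilon\,d^2\|\mu-\mu'\|_{TV}$. By (25), for admissible $\mu$ and $\mu'$,
$$
\|\Sigma[M_\mu]\|_*\le4d/\sqrt\epsilon,\qquad\|\Sigma[M_\mu]-\Sigma[M_{\mu'}]\|_*\le48d^2\|\mu-\mu'\|_{TV}.\tag{26}
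$$
Apply (24) to $M_\mu$ and convolve on the left with $I+M*\mu$. The mean response of (11) then satisfies
$$
H_\epsilon=M+M*\big(\Sigma[M_\mu]-\mu\big)*H_\epsilon.\tag{27}
$$

*1) Dynamic correction.* Since $48d^2<1/2$, the map $\mu\mapsto\Sigma[M_\mu]$ is a contraction on the admissible $L^1$ kernels. Its fixed point $\mu_\epsilon$ gives $H_\epsilon=M$ by (27). The stated bound follows from (26).

*2) Constant correction.* Likewise, $c\mapsto\int\Sigma[M_c]\,dt$ has a fixed point $c_\epsilon$ among the admissible constants. Its expansion follows from (26) with $\mu'=0$ and the second bound in (25).

Put $\Delta_\epsilon:=\Sigma[M_{c_\epsilon}]-c_\epsilon$. For $\operatorname{Re}s>0$, we have $|e^{-st}-1|\le\sqrt{2|s|t}\le\sqrt{2|s|\epsilon}\,e^{t/2\epsilon}$. Therefore
$$
|\hat\Delta_\epsilon(s)|=\Big|\int_0^\infty(e^{-st}-1)\,\Sigma[M_{c_\epsilon}](t)\,dt\Big|\le6d\,|s|^{1/2}.
$$
Under the frequency condition, convolution with $M*\Delta_\epsilon$ thus has $L^2$ operator norm at most $Cd$. By (27), $\|H_\epsilon-M\|_t\le Cd\,\|H_\epsilon\|_t$ for all finite $t$. For small $\epsilon$, this gives $\|H_\epsilon-M\|\le2Cd\|M\|$. ∎

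### B. Proof of Theorem 4, Part 3

Let $M_1(t):=t^{-1/4}$ on $(0,1]$, and zero elsewhere. By Section V, part 2 applies to $M_1$. Let $c_\epsilon$ and $\Delta_\epsilon$ be the objects just constructed for $M_1$. Here $d$ has order $\epsilon^{1/4}$, so $c_\epsilon\to\infty$. Also $|c_\epsilon|\le(d+O(d^3))/\sqrt\epsilon$.

For $f\in L^2[0,1]$, put $M_2:=\tau_1f$ and $M:=M_1+M_2$. Suppose that constants $c_\epsilon'$ make the response $G'_\epsilon$ of (11) converge to $G^M$ on $[0,3]$. We show that
$$
\Delta_\epsilon*f*f\to0\quad\text{in }L^2[0,1].\tag{28}
$$

*1) The constants are determined on $[0,1]$.* Let $G_\epsilon$ be the response for the pair $(M_1,c_\epsilon)$. On $[0,1]$, both responses converge to $G^{M_1}$, and
$$
G_\epsilon'(t)-G_\epsilon(t)=(c_\epsilon-c'_\epsilon)\int_0^tG_\epsilon(t,r)G'_\epsilon(r)\,dr .
$$
The mean of the left side tends to zero in $L^1[0,1]$. The mean of the integral tends to $M_1*M_1\neq0$, because Itô responses on adjacent intervals are independent. Hence $c_\epsilon-c_\epsilon'\to0$.

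In particular, $c_\epsilon'$ is eventually admissible for both $M_1$ and $M$. Let $\Delta'_\epsilon:=\Sigma[M_{c'_\epsilon}]-c'_\epsilon$. Then $\|\Delta'_\epsilon-\Delta_\epsilon\|_{TV}\to0$. On $[0,1]$, this follows from the Lipschitz bound (26) for $M_1$. On $(1,\infty)$, both measures have mass $O(\epsilon^{-1/2}e^{-1/2\epsilon})$.

*2) The mean on $[0,3]$.* Let $N$ be convolution with $M_1*\Delta'_\epsilon$ on $L^2[0,3]$. Its norm tends to zero, by the previous step and the proof of part 2. So $V:=(1-N)^{-1}\to1$ in operator norm. Equation (27) for the mean $H'_\epsilon$ becomes
$$
H'_\epsilon=VM+V(M_2*\Delta_\epsilon'*H_\epsilon').
$$
All these convolutions commute, and $M_2*M_2*M_2$ vanishes on $[0,3]$. Iterating and using $1+VN=V$, we obtain
$$
H_\epsilon'=VM+V^2NM_2+V^3(\Delta'_\epsilon*M_2*M_2)\quad\text{on }[0,3].
$$
Since $H'_\epsilon\to M$, the last term tends to zero. This proves (28).

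*3) Conclusion.* Suppose that (28) holds for every real $f$, and fix a sequence $\epsilon_k\to0$. By polarization, $\Delta_{\epsilon_k}*f*g\to0$ for all complex $f,g\in L^2[0,1]$. The uniform boundedness principle, applied twice, gives
$$
\|\Delta_{\epsilon_k}*f*g\|_{L^2[0,1]}\le C\|f\|\|g\|.
$$
Take $f=g=e^{i\nu t}$, so that $f*g=te^{i\nu t}$ on $[0,1]$. As $\nu\to\infty$, the contribution of the integrable part of $\Delta_{\epsilon_k}$ vanishes, by the Riemann–Lebesgue lemma and dominated convergence. Hence $|c_{\epsilon_k}|\le\sqrt3\,C$, contradicting $c_\epsilon\to\infty$. So (28) fails for some $f$, and the corresponding $M$ proves part 3. ∎

### C. Proof of Theorem 5

We may assume that $e^{-\lambda t}M\in L^2$ for some $\lambda$. For finite $T$, truncate $M$. For $T=\infty$, this follows from $M=H-H*KM$ and $H\in L^1\cap L^2$.

The hypothesis at $0^+$ now gives $\delta(M-M_01_{t\ge0})=o(\sqrt\epsilon)$ and $\delta(M_\epsilon)=O(\sqrt\epsilon)$. By Lemma 2, the kernels $\Sigma_\epsilon:=\tau_{\theta\epsilon}\Sigma[M_\epsilon]$ are bounded in $\|\cdot\|_*$, and their integrals tend to $K$. They concentrate at zero, so $H*(\Sigma_\epsilon-K)\to0$ in $L^1[0,T]$.

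By (24), $H_\epsilon=M_\epsilon+M*\Sigma_\epsilon*H_\epsilon$. Subtracting $M*KH_\epsilon$ and inverting $I-M*K$ gives
$$
H_\epsilon=\tau_{\theta\epsilon}H+H*(\Sigma_\epsilon-K)*H_\epsilon .
$$
Young's inequality yields $\|H_\epsilon-\tau_{\theta\epsilon}H\|_t\le o(1)\|H_\epsilon\|_t$, uniformly over finite $t\le T$. The claim follows. ∎

## IX. CONCLUSION

For linear loops with the filtered Gaussian gains of Assumption 2, the mean response selects the stochastic interpretation. Its convergence is necessary and sufficient for a mean-square limit on finite horizons. Its convergence in $H^2$ carries the spectral radius test over to large finite bandwidth, apart from the boundary case $\rho=1$. Every $H^2$ plant admits a correction that produces this convergence, and in general the correction cannot be a constant gain. Non-Gaussian gains and nonlinear feedback are not covered, since the proofs use both the Gaussian product inequality and the product form of the derivatives of $G$.

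## APPENDIX

### A. Analytic Functionals of the Gains

By scaling, take $\epsilon=1$. Let $\mathcal A(I)$ consist of the series $F(x)=\sum_k\langle p_k,x^{\otimes k}\rangle$ on $L^2(I;\mathbb R^n)$, with symmetric kernels $p_k$, such that
$$
\|F\|_{(\vartheta)}^2:=\sum_k\vartheta^kk!\,\|p_k\|_{L^2}^2<\infty\quad\text{for every }\vartheta>0 .
$$
These norms define the topology of $\mathcal A(I)$. The powers $\langle a,x\rangle^k$ span a dense subspace. So do the exponentials $e^{\langle a,x\rangle}$, because each power is a derivative at $\lambda=0$ of $e^{\lambda\langle a,x\rangle}$.

The $m$th kernel of a product $FF'$ has norm at most $(m+1)(2/\vartheta)^{m/2}\|F\|_{(\vartheta)}\|F'\|_{(\vartheta)}/\sqrt{m!}$. Thus $\mathcal A(I)$ is an algebra with continuous multiplication.

The variable $\|\xi\|^2_{L^2(I)}$ is a weighted sum of squares of standard normal variables, with mean at most $|I|/2$. Minkowski's inequality and $(2k-1)!!\le2^kk!$ give $\mathbb E\|\xi\|_{L^2(I)}^k\le|I|^{k/2}\sqrt{k!}$. Hence
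$$
\|f_l\|_{L^2}\le\sum_k\frac{(k+l)!}{k!}\|p_{k+l}\|_{L^2}\,\mathbb E\|\xi\|_{L^2(I)}^k
\le\|F\|_{(\vartheta)}\sqrt{l!}\,\Big(\frac2\vartheta\Big)^{l/2}\sum_k\Big(\frac{2|I|}\vartheta\Big)^{k/2}.
$$
It follows that
$$
[F]_Q\le3\|F\|_{(\vartheta)}\quad\text{whenever }\vartheta\ge8\max(|I|,\|Q\|_{\rm op}).\tag{29}
$$
So every seminorm (12) is continuous. Approximating $F$ by polynomials and taking $Q=2\mathcal R$ shows that $F(\xi)$ has square-integrable Malliavin derivatives of all orders, given by termwise differentiation. This justifies our uses of the Stroock and Clark–Ocone formulas.

Finally, (6) gives
$$
\sum_{i,l}\|G_{il}(t,s)\|^2_{(\vartheta)}\le\sum_{k\ge0}\vartheta^k\big(|M|^2\big)^{*(k+1)}(t-s).
$$
The right side is integrable over $t-s\in[0,T]$, because $\vartheta\int_0^Te^{-\lambda t}|M|^2dt<1$ for large $\lambda$. Hence $G_{il}(t,s)\in\mathcal A([s,t])$ for almost every $t-s$. By (29), the quantities $\|G\|_T$, $\int_0^TY$, $N_1$ and $N_3$ are all finite.

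### B. Proof of the Product Inequality

We use [12, Theorem 1(i)] with all exponents equal to $2$. It states the following. Let $X_1,\dots,X_N$ be centered, jointly Gaussian, finite-dimensional vectors whose joint covariance matrix is at most twice its block diagonal. Then
$$
\mathbb E\prod_ig_i(X_i)\le\prod_i\big(\mathbb E\,g_i(X_i)^2\big)^{1/2}
$$
for all nonnegative measurable $g_i$.

By Appendix A, it suffices to prove Lemma 1 when each $F_i$ is a finite linear combination of the functionals
$$
e_a(x):=\exp\big(\langle a,x\rangle-\tfrac12\langle a,\mathcal Ra\rangle\big),
$$
with $a$ in a finite-dimensional subspace $E_i\subset L^2(I_i;\mathbb R^n)$. The mean derivatives of $e_a$ are $a^{\otimes k}$. The bilinear form associated with (12) is therefore $[e_a,e_{a'}]_Q=\exp\langle a,Qa'\rangle$.

Put $r(a):=\sum_{i\ne j}\langle a_i,\mathcal Ra_j\rangle$ and $s(a):=\sum_i\langle a_i,Q_ia_i\rangle$. Since $\prod_ie_{a_i}=e^{r(a)/2}e_a$, we have
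$$
\Big[\prod_ie_{a_i},\prod_ie_{a_i'}\Big]_Q=e^{\chi(a,a')/2},\qquad\chi(a,a'):=r(a)+r(a')+2\langle a,Qa'\rangle .
$$

By (14), $|\chi(a,a')|\le s(a)+s(a')$. So $s(a)+s(a')+\chi(a,a')$ is a nonnegative quadratic form. Realize it as the variance of $\sum_iX_i(a_i)+\sum_iX_i'(a_i')$, where $X_i$ and $X_i'$ are centered, jointly Gaussian linear forms on $E_i$. The form $\chi$ has no diagonal blocks, so $X_i$ and $X_i'$ each have covariance $Q_i$ on $E_i$. The joint covariance is at most twice its block diagonal.

Obtain $\tilde F_i$ from $F_i$ by replacing each $e_a$ with $\exp\big(X_i(a)-\frac12\langle a,Q_ia\rangle\big)$. Define $\tilde F_i'$ in the same way from $X_i'$. Gaussian exponential moments give
$$
\mathbb E\tilde F_i^2=\mathbb E(\tilde F_i')^2=[F_i]_{Q_i}^2,\qquad\mathbb E\prod_i\tilde F_i\tilde F_i'=\Big[\prod_iF_i\Big]_Q^2 .
$$
The cited inequality, applied to the absolute values of these $2m$ factors, proves Lemma 1. ∎

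### C. Bounds for Dyson's Equation

Take expectations in (6) and apply Wick's formula. The term with $2k$ gains becomes a sum over pairings of $2k$ ordered times. Call a pairing *connected* if each gap between consecutive times is spanned by at least one pair. Define
$$
\Sigma_k(t):=\int\limits_{0=r_1<\dots<r_{2k}=t}\mathbb E_{\rm c}\big[\mathcal D(\xi(r_{2k}))M(r_{2k}-r_{2k-1})\cdots M(r_2-r_1)\mathcal D(\xi(r_1))\big]\,dr_2\cdots dr_{2k-1},
$$
where $\mathbb E_{\rm c}$ keeps only connected pairings. In particular, $\Sigma_1=R\circ M$. Set $\Sigma[M]:=\sum_{k\ge1}\Sigma_k$.

To estimate $\Sigma_k$, allow a different kernel $M_j$ in the $j$th gap. Let that gap have length $v_j$ and be spanned by $N_j\ge1$ pairs. Apply the Cauchy–Schwarz inequality to the sum over channel indices, and then use (5). The integrand for one pairing is at most
$$
(2\epsilon)^{-k}\prod_{j=1}^{2k-1}e^{-N_jv_j/\epsilon}|M_j(v_j)| .
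$$
Another application of the Cauchy–Schwarz inequality gives
$$
\int_0^\infty e^{v/2\epsilon}e^{-N_jv/\epsilon}|M_j(v)|\,dv\le\delta(M_j)\sqrt{\frac{\epsilon}{2N_j-3/2}}\le\delta(M_j)\sqrt{\frac{2\epsilon}{N_j}} .
$$

It remains to count pairings. With $N_0=N_{2k}=0$, the sequence $(N_j)$ moves by steps $\pm1$, and there are at most $4^{k-1}$ such sequences. For a given sequence, a downward step from height $N$ closes one of $N$ open pairs. Each level is crossed upward as often as downward. The number of pairings with that sequence is therefore
$$
\prod_{j=1}^{2k}\max(N_{j-1},N_j)^{1/2}\le\prod_{j=1}^{2k-1}\sqrt{2N_j}.
$$
Multiplying these bounds yields
$$
\|\Sigma_k\|_*\le\epsilon^{-1/2}\,8^{k-1}\prod_{j=1}^{2k-1}\delta(M_j).
$$

The case $k=1$ is the last assertion of Lemma 2. When $\delta(M)\le1/4$, summing the geometric series gives the first two bounds in (25). The third follows by changing one factor at a time, since $\sum_{k\ge1}(2k-1)2^{1-k}=6$.

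Every pairing splits uniquely into connected ones at its unspanned gaps. Hence $\mathbb EG=\sum_{l\ge0}M*(\Sigma[M]*M)^{*l}$, which is equivalent to (24). The bounds above hold with absolute values inside all sums and integrals, and Volterra series with locally integrable kernels converge on bounded intervals, so this rearrangement is valid. This proves Lemma 2. ∎
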